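# STRUCTURED TOTAL MAXIMUM LIKELIHOOD WITH TOEPLITZ MATRICES: GLOBAL APPROXIMATION IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured total maximum likelihood (STML) estimate of Beck and Eldar minimizes a nonconvex function. It can be computed globally for circulant matrices, but for Toeplitz matrices only local methods have been available. We show that for the Toeplitz and convolution structures, the global minimum can be approximated to additive accuracy $\varepsilon$ in deterministic time $\exp(O(\log^3M))$, up to a factor polynomial in the input length. Here $M$ is the product of the problem size, one plus the noise-normalized energy of the data, and $1/\varepsilon$. Nothing is assumed about the conditioning of the matrix or the size of the solution. A similar result holds for general banded Toeplitz structures when a bound on the solution is included in $M$. We also prove two lower bounds. Under the exponential time hypothesis, the running time for the convolution structure cannot be made polynomial in $M$. For two-dimensional convolution, the problem is NP-hard even when $M$ is polynomially bounded. The algorithm is a complexity result and is not intended as a practical solver.

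**Key words.** total maximum likelihood, Toeplitz matrices, global optimization, displacement structure, dynamic programming, computational complexity

**AMS subject classifications.** 90C26, 15B05, 65F22, 68Q17

## 1. Introduction

Consider a linear system $Ax\approx b$ in which both the right-hand side and the parameters of a structured matrix $A$ carry Gaussian errors. The structured total maximum likelihood (STML) estimate, introduced by Beck and Eldar [3], integrates out the errors in $A$ and maximizes the resulting likelihood over $x$. Its objective is the structured total least squares objective plus a log-determinant. The second term stabilizes the estimate. It also makes the problem nontrivial for square nonsingular systems, where total least squares returns $A^{-1}b$.

The objective is nonconvex, and few globally solvable cases are known. The unstructured problem reduces to a unimodal line search [19] and has a convex reformulation [11]. In [3], errors of the form $DEC$ are handled by a reduction to one variable. For circulant matrices, and for block circulant matrices with circulant blocks (BCCB), the discrete Fourier transform splits the problem into scalar ones. That paper ends by asking for further useful structures that can be solved.

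The natural candidates are those that motivate [3]: Toeplitz matrices, which describe time-invariant channels, and block Toeplitz matrices with Toeplitz blocks (BTTB), which describe blurring with zero boundary conditions. The Toeplitz examples in [3] are treated by a quasi-Newton method. The difficulty is already present when the nominal matrix is zero, in which case the problem is exact maximum likelihood estimation of a moving average process in white noise. For such covariance problems [5], the literature offers convergence to stationary points [2], concavity results for large samples [20], and counts of critical points [1]. For the related approximate common divisor problem, the global method of [14] is exponential in the degree of the divisor. We know of no earlier global method for the Toeplitz STML problem that is subexponential in the dimension, even for bounded data and fixed accuracy.

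In this paper we give such a method. For the Toeplitz structure, in which all diagonals are uncertain, and for the convolution structure, it finds a vector whose likelihood is at least $e^{-\varepsilon/2}$ times the maximum. Its running time is quasi-polynomial in the dimensions, the noise-normalized size of the data, and $1/\varepsilon$. For general banded Toeplitz structures we obtain the same guarantee relative to all vectors in a given ball, at a cost that is also quasi-polynomial in its radius.

We then show that two natural improvements are impossible under standard assumptions. Under the exponential time hypothesis, "quasi-polynomial" cannot be replaced by "polynomial" for the convolution structure. For two-dimensional convolution, which is a BTTB structure, the problem is strongly NP-hard. Thus signals and images are equally easy under periodic boundary conditions, but not under zero boundary conditions.

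As in [3], we work in the frequency domain. The frequencies no longer decouple, but the effect of all frequencies below a threshold on those above it can be summarized in polylogarithmically many bits. This permits dynamic programming. The main obstacle is that $x$ may vary over exponentially many orders of magnitude across the spectrum, and the log-determinant is sensitive to all of them. We overcome this by describing $x$ through its zeros and evaluating the likelihood in a basis of maximal volume. All large quantities then become logarithmic potentials, and what remains is a well-conditioned Cauchy-like matrix.

Several ingredients are known. Schur complements preserve Cauchy-like structure [9]. The low numerical rank of off-diagonal blocks underlies the fast multipole method [10] and superfast Toeplitz solvers [7, 4]. Bases of maximal volume are classical [15], as is the merging of nearby states in a dynamic program [12]. Our superpolynomial lower bound adapts the idea of interference alignment from information theory [6, 16].

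Section 2 sets up the problem. Section 3 solves a class of discrete problems by a sweep over the frequencies. Sections 4 and 5 reduce the STML problem to this class, and section 6 contains the lower bounds. Three technical proofs appear in the appendices.

## 2. The STML problem and Toeplitz structures

### 2.1. The estimate

Let $A(g)=\sum_i g_iA_i$ for $g\in\mathbb R^p$, where $A_i\in\mathbb R^{m\times n}$ are the structure matrices. The model is
$$b=A(a+e)x+w,$$
where $a$ and $b$ are given, and $e\sim N(0,\sigma_e^2I)$ and $w\sim N(0,\sigma_w^2I)$ are independent, with known $\sigma_e,\sigma_w>0$. Let $J_x$ be the matrix with columns $A_ix$, so that $A(g)x=J_xg$.

Replacing $a,b,x$ by $a/\sigma_e$, $b/\sigma_w$, $\sigma_ex/\sigma_w$ makes both variances equal to one. We use this normalization unless stated otherwise. Up to a constant, the STML objective is then
$$f(x)=(J_xa-b)^*(I+J_xJ_x^*)^{-1}(J_xa-b)+\log\det(I+J_xJ_x^*).\tag{2.1}$$
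Its minimum over $\mathbb R^n$ is attained [3, Theorem 3.1]. All input data are rational. For an accuracy $\varepsilon\in(0,1]$, define
$$M=\frac{(m+n+p)(1+\|a\|^2+\|b\|^2)}{\varepsilon}.\tag{2.2}$$
Unmarked norms are Euclidean for vectors and spectral for matrices.

### 2.2. The structures

We index vectors from zero and identify them with polynomials. Fix an offset $0\le o<p$, and let $A(g)x$ consist of the coefficients of $z^o,\dots,z^{o+m-1}$ in $g(z)x(z)$. Then $A(g)$ is a Toeplitz matrix with $p$ consecutive uncertain diagonals and zeros elsewhere. We call this the *banded structure*. Two special cases are the following.

- The *Toeplitz structure* has $p=m+n-1$ and $o=n-1$. Here $A(g)$ is a general $m\times n$ Toeplitz matrix.
- The *convolution structure* has $m=n+p-1$ and $o=0$. Here $A(g)x=gx$.

The *two-dimensional convolution structure* is $A(g)x=gx$ for bivariate polynomials with prescribed bounds on the degree in each variable. Its matrices are BTTB.

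### 2.3. Two elementary lemmas

**Lemma 2.1.** *Let $J$ be a complex matrix, $\Sigma=I+JJ^*$, and $K=\begin{pmatrix}I&J\\-J^*&I\end{pmatrix}$. Then $\det K=\det\Sigma$, and for all complex $a,b$,*
$$(Ja-b)^*\Sigma^{-1}(Ja-b)=\min_g\{\|g-a\|^2+\|Jg-b\|^2\}=\|a\|^2+\begin{pmatrix}b\\-a\end{pmatrix}^*K^{-1}\begin{pmatrix}b\\a\end{pmatrix}.$$

*Proof.* The first equality is the usual formula for a regularized least squares problem. The rest follows by block elimination, which gives
$$K^{-1}=\begin{pmatrix}\Sigma^{-1}&-\Sigma^{-1}J\\J^*\Sigma^{-1}&I-J^*\Sigma^{-1}J\end{pmatrix}.\qquad∎$$

For a matrix $B$ of full column rank, let $\Pi_B$ be the orthogonal projector onto its range, and put
$$\mathcal F(B)=\chi\|\Pi_Bc\|^2+\log\det B^*B,\qquad\chi\in\{-1,1\}.$$
The objective has two representations of this form:
$$f(x)=\|c\|^2+\mathcal F\begin{pmatrix}I\\J_x\end{pmatrix}\quad\text{with }\chi=-1,\ c=(a,b),\tag{2.3}$$
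$$f(x)=\mathcal F\begin{pmatrix}I\\J_x^*\end{pmatrix}\quad\text{with }\chi=1,\ c=(b,-a).\tag{2.4}$$

**Lemma 2.2.** *Suppose that $B$ has $d\le m+n+p$ columns and that $\|c\|^2=\|a\|^2+\|b\|^2$. If $\eta\le1/2$ and $\|(B'-B)h\|\le\eta\|Bh\|$ for all $h$, then*
$$|\mathcal F(B')-\mathcal F(B)|\le4M\varepsilon\eta.$$

*Proof.* The singular values of $B'(B^*B)^{-1/2}$ lie in $[1-\eta,1+\eta]$, so the log-determinants differ by at most $4d\eta$. The two ranges have the same dimension, and every unit vector in the range of $B$ is within $\eta$ of the range of $B'$. Hence $\|\Pi_B-\Pi_{B'}\|\le\eta$. Finally, $\|c\|^2+4d\le4M\varepsilon$. ∎

## 3. A sweep over the frequencies

### 3.1. A class of discrete problems

Let $N$ be a large even integer. We call $z_k=e^{2\pi\mathrm ik/N}$, $0\le k<N$, the *nodes*, and define the polar grid
$$\mathcal Z=\{(l/N)z_k:\ 1\le l<N,\ 0\le k<N\}.$$
A *site* is either a node or a set $\{\zeta,\bar\zeta\}\subset\mathcal Z$. There are at most $N^2$ sites.

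Each site $i$ receives a *label* $y_i$ from a given set of size $N^{O(1)}$. A quantity is *local* at a site if it depends only on that site's label, has magnitude $N^{O(1)}$, and can be computed to any inverse polynomial accuracy in polynomial time.

A *sweep problem* consists of minimizing
$$\Phi(y)=\sum_i\varphi_i(y_i)+N^{12}\|r\|^2+\log|\det K|+\operatorname{Re}(t'^*K^{-1}t)\tag{3.1}$$
subject to $O(1)$ constraints, each prescribing a sum of local integers. The $\varphi_i$ are real and local, and the other terms satisfy the following conditions for every labeling.

**A.** The matrix $K$ has $N\times N$ blocks, all of order one or all of order two. The blocks $K_{kk}$, $t_k$, and $t'_k$ are local at node $k$. There are matrices $G_k,H_k$ of bounded dimensions, local at node $k$, with
$$K_{jk}=\frac{G_jH_k}{z_j-z_k}\quad(j\ne k),\qquad G_kH_k=0.$$

**B.** Every principal block submatrix of $K$ has an inverse of norm $N^{O(1)}$.

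**C.** We have $r=r^0+\Lambda q$. The vector $q$ has $O(1)$ local entries per site. The rows form at most two groups, each indexed by the nodes, and each entry of $r^0$ is local at its node. The matrix $\Lambda$ does not depend on the labels. Within a group, each column of $\Lambda$ is either zero or lists the values at the nodes of $\operatorname{Log}(1-\zeta/z)$ or $\operatorname{Log}(1-\bar\zeta z)$, where $\zeta$ is a point of the column's site. An entry with $z=\zeta$ is replaced by zero.

Here $\operatorname{Log}$ is the principal logarithm. Order the sites by increasing $|\arg|\in[0,\pi]$, breaking ties arbitrarily. An initial segment then lies in a closed sector $|\arg z|\le\theta$, and the remaining sites lie in the closed sector $|\arg z|\ge\theta$, where $\theta$ is a multiple of $2\pi/N$. We need the following form of the multipole estimate.

**Lemma 3.1.** *Fix $c_0>0$, and let $I$ be a set of nodes in one of these two sectors. There is a subspace of $\mathbb C^I$ of dimension $O(\log^2N)$ that lies within $N^{-c_0}$ of the restriction to $I$ of each function*
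$$\frac1{z-\zeta},\qquad\frac1{(z-\zeta)(z-\zeta')},\qquad\operatorname{Log}(1-\zeta/z),\qquad\operatorname{Log}(1-\bar\zeta z),$$
*where $\zeta,\zeta'\notin I$ are nodes or points of $\mathcal Z$ in the other sector.*

*Proof.* See Appendix A. ∎

### 3.2. Solution of the sweep problem

**Proposition 3.2.** *A feasible sweep problem can be solved to additive accuracy $1/N$ in time $\exp(O(\log^3N))$. Infeasibility is detected within the same time.*

*Proof.* Split the sites into an initial segment $L$ and the remainder $R$. We attach to each labeling of $L$ a vector, called its signature. We show that close signatures lead to close objective values, and that there are few well-separated signatures.

*The signature.* Let $K_L$ be the principal submatrix on the nodes in $L$. For these nodes, let $Z=\operatorname{diag}(z_lI)$, let $G$ be the block column of the $G_l$, and let $H$ be the block row of the $H_l$. Condition A gives
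$$ZK_L-K_LZ=GH.\tag{3.2}$$
Put $E(z)=H(z-Z)^{-1}$ and $E'(w)=(Z-w)^{-1}G$, and define
$$X(z)=E(z)K_L^{-1}G,\qquad X'(w)=HK_L^{-1}E'(w),\qquad\Theta(z,w)=E(z)K_L^{-1}E'(w).$$
By (3.2),
$$K_L^{-1}GHK_L^{-1}=K_L^{-1}(Z-w)+(z-Z)K_L^{-1}-(z-w)K_L^{-1}.$$
Multiplying by $E(z)$ on the left and $E'(w)$ on the right yields
$$(z-w)\Theta(z,w)=X(z)+X'(w)-X(z)X'(w).\tag{3.3}$$

Let $r^-=r^0_L+\Lambda_{LL}q_L$. The signature consists of:

1. the partial sums in the integer constraints, and the number
$$\Phi_L=\sum_{i\in L}\varphi_i+N^{12}\|r^-\|^2+\log|\det K_L|+\operatorname{Re}(t_L'^*K_L^{-1}t_L);$$
2. the vectors $\Lambda_{RL}q_L$ and $\Lambda_{LR}^*r^-$;
3. the values, at all nodes $z$ in $R$, of
$$X(z),\quad X'(z),\quad\Theta(z,z),\quad E(z)K_L^{-1}t_L,\quad t_L'^*K_L^{-1}E'(z).$$

It has norm $N^{O(1)}$ and can be computed to any inverse polynomial accuracy in polynomial time.

*Close signatures are interchangeable.* Fix a labeling of $R$. The Schur complement $\widetilde K$ of $K_L$ in $K$, and the corresponding reduced vectors, have blocks
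$$\widetilde K_{jk}=K_{jk}-G_j\Theta(z_j,z_k)H_k,$$
$$\tilde t_j=t_j-G_jE(z_j)K_L^{-1}t_L,\qquad\tilde t_k'^*=t_k'^*-t_L'^*K_L^{-1}E'(z_k)H_k.$$
Block elimination gives
$$\begin{aligned}\Phi={}&\Phi_L+\sum_{i\in R}\varphi_i+\log|\det\widetilde K|+\operatorname{Re}(\tilde t'^*\widetilde K^{-1}\tilde t)\\&+N^{12}\Big(2\operatorname{Re}(q_R^*\Lambda_{LR}^*r^-)+\|\Lambda_{LR}q_R\|^2+\|r_R^0+\Lambda_{RR}q_R+\Lambda_{RL}q_L\|^2\Big).\end{aligned}$$

Suppose that two labelings of $L$ have signatures at distance $\delta<1$. Their integer sums agree, so they have the same feasible completions. By (3.3) and $|z_j-z_k|\ge4/N$, their values of $\widetilde K,\tilde t,\tilde t'$ differ by at most $N^{O(1)}\delta$.

For each labeling, $\widetilde K^{-1}$ is a submatrix of $K^{-1}$ and so has norm $N^{O(1)}$. The two inverses therefore differ by at most $N^{O(1)}\delta$. The same holds for the log-determinants, since
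$$\log|\det\widetilde K_1|-\log|\det\widetilde K_2|\le2N\|\widetilde K_2^{-1}\|\,\|\widetilde K_1-\widetilde K_2\|$$
and symmetrically. Hence, for a constant $c_1\ge0$, the two objective values differ by at most $N^{c_1}\delta$ for every completion.

*There are few separated signatures.* Set $\delta=\frac12N^{-c_1-3}$. Item 3 consists of $O(1)$ scalar functions of $z$. Each is a combination of the first two kinds of functions in Lemma 3.1, with coefficients of total magnitude $N^{O(1)}$. The lemma also approximates $\Lambda_{RL}$ and $\Lambda_{LR}$, and hence $\Lambda_{LR}^*$, by fixed matrices of rank $O(\log^2N)$.

For a sufficiently large constant $c_0$, all signatures for $L$ therefore lie within $\delta/4$ of one real subspace of dimension $O(\log^2N)$. The projections of a $\delta$-separated family onto this subspace are $\delta/2$-separated and lie in a ball of radius $N^{O(1)}$. By comparing volumes, the family has at most $\exp(O(\log^3N))$ members.

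*The algorithm.* Start with a list containing the empty labeling. At each site, extend every member of the list by every label. Scan these extensions, and keep one only if its computed signature is more than $3\delta/2$ from those already kept. Distances are computed with error less than $\delta/2$. The kept signatures are then $\delta$-separated, and each discarded one is within $2\delta$ of a kept one.

By induction, after $i$ sites some kept labeling has a feasible completion of value at most $\min\Phi+iN^{-3}$, provided the problem is feasible. At the end, return the best feasible member of the list, or report that there is none. There are fewer than $N^2$ sites, so the error, including the rounding in this last comparison, is at most $1/N$. The work is polynomial in $N$ and the largest list size. ∎

## 4. The Toeplitz and convolution structures

We can now prove the main result.

**Theorem 4.1.** *For the Toeplitz structure and for the convolution structure, a deterministic algorithm computes $x\in\mathbb Q^n$ with*
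$$f(x)\le\min_{x'\in\mathbb R^n}f(x')+\varepsilon.$$
*Its running time is $\exp(O(\log^3M))$ times a polynomial in the input length, where $M$ is given by (2.2).*

The two structures can be treated together. Let $B_x$ be the matrix of the map $h\mapsto(h,xh)$ on polynomials of degree less than $d$, and let $F(x)=\mathcal F(B_x)$. For the convolution structure, (2.3) shows that $f-F$ is constant when $d=p$. For the Toeplitz structure, $J_x^*$ is multiplication by the reversal of $x$. After reversing the coefficients of the unknown, (2.4) therefore gives $f=F$ with $d=m$.

It remains to minimize $F$. Throughout this section, $N$ is the least even integer with $N\ge200M^3$.

### 4.1. Discretizing the zeros

A *grid polynomial* has the form
$$x(z)=\varsigma e^\gamma\prod_{\zeta\in\mathcal Z}(1-\bar\zeta z)^{\mu_\zeta}(z-\zeta)^{\nu_\zeta},\tag{4.1}$$
where $\varsigma=\pm1$ and $\gamma\in N^{-1}\mathbb Z\cap[-N,N]$. The multiplicities are nonnegative integers, invariant under $\zeta\mapsto\bar\zeta$, with total $n-1$. Such a polynomial is real.

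With $n_0=\sum_\zeta\nu_\zeta$, we have $x(z_k)=\varsigma z_k^{n_0}e^{v_k^\circ}$, where
$$v_k^\circ=\gamma+\sum_{\zeta\in\mathcal Z}\big[\mu_\zeta\operatorname{Log}(1-\bar\zeta z_k)+\nu_\zeta\operatorname{Log}(1-\zeta/z_k)\big].\tag{4.2}$$
Each logarithm has modulus at most $\log N+2$, so $|v_k^\circ|\le2N$.

**Lemma 4.2.** *Some grid polynomial satisfies $F(x)\le\min F+\varepsilon/4$.*

*Proof.* If a polynomial $y$ has at most $M$ coefficients and $|\zeta|\le1$, then
$$\|y\|\le M\|(z-\zeta)y\|,\qquad\|y\|\le M\|(1-\bar\zeta z)y\|.\tag{4.3}$$
Indeed, long division expresses $y$ as a sum of at most $M$ truncated shifts of the product, with coefficients of modulus at most one.

Write a minimizer $\hat x$ in the form (4.1), with arbitrary $\gamma$ and with points $\zeta$ in the closed unit disc. Factors $1-0\cdot z$ account for a deficient degree, and $\gamma=-\infty$ accounts for $\hat x=0$. Jensen's formula gives $e^\gamma\le\|\hat x\|$. Also,
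$$\log(1+\|\hat x\|^2)\le\min f\le f(0)=\|b\|^2\le M,$$
so $\gamma\le N$.

Move the points $\zeta$ one at a time to points of $\mathcal Z$ at distance at most $5/N$. Choose these so that real points stay real and conjugate pairs end as conjugate pairs. For a given move, apply (4.3) with $y$ equal to $h$ times all the other factors. This shows that the move satisfies Lemma 2.2 with $\eta=5M/N$. The total change in $F$ is at most $20M^3\varepsilon/N\le\varepsilon/10$.

Finally, round $\gamma$ down to the grid, or replace it by $-N$ if $\gamma<-N$. In the latter case both polynomials are bounded by $2^ne^{-N}\le1/(2N)$ on the unit circle. In either case Lemma 2.2 applies with $\eta=1/N$. ∎

### 4.2. A bounded representation of the likelihood

The map $h\mapsto N^{-1/2}(h(z_k))_k$ is an isometry on polynomials of degree less than $N$. Let $V$ be its matrix on polynomials of degree less than $d$, and let $c',c''\in\mathbb C^N$ be the images of the two parts of $c$. For $u\in\mathbb C^N$, put
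$$\Psi(u)=\mathcal F\begin{pmatrix}V\\\operatorname{diag}(u)V\end{pmatrix},$$
with $(c',c'')$ in place of $c$. Then $F(x)=\Psi((x(z_k))_k)$.

Let $S$ be a set of $d$ node indices, with indicator $s_k$. Define
$$\omega_k=\tfrac12\log(1+|u_k|^2),\qquad t_k=e^{-\omega_k}(c_k'+\bar u_kc_k''),\qquad t_k'=\chi(2s_k-1)t_k.$$
For $\psi\in\mathbb C^N$ and $\kappa\in\mathbb Z$, define
$$\alpha_k=(1-s_k)z_k^de^{\psi_k-\kappa},\qquad\beta_k=s_kz_k^{1-d}e^{\kappa-\psi_k}.$$
Let $C$ have zero diagonal and off-diagonal entries $C_{jk}=\alpha_j\beta_k/(z_j-z_k)$, and put $K=I+C-C^*$. Finally, set
$$\widetilde\Psi(u,S,\psi)=\chi\sum_{k\notin S}|t_k|^2+\sum_{k\in S}(\omega_k+\operatorname{Re}\psi_k-\log N)+\log\det K+\operatorname{Re}(t'^*K^{-1}t).$$

**Lemma 4.3.** *Let*
$$\psi_k^\circ=\omega_k+\sum_{l\in S\setminus\{k\}}\operatorname{Log}(1-z_l/z_k).\tag{4.4}$$

(i) *For every $u$, $S$, and $\kappa$, we have $\Psi(u)=\widetilde\Psi(u,S,\psi^\circ)$.*

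(ii) *For every $u$ there is a set $S$ such that, with $\kappa=\lfloor\min_{k\in S}\operatorname{Re}\psi_k^\circ\rfloor$, we have $\operatorname{Re}\psi_j^\circ\le\kappa+2$ for all $j\notin S$.*

*Proof.* Let $W=\operatorname{diag}(e^{\omega_k})V$. Then
$$\begin{pmatrix}V\\\operatorname{diag}(u)V\end{pmatrix}=\begin{pmatrix}\operatorname{diag}(e^{-\omega_k})\\\operatorname{diag}(u_ke^{-\omega_k})\end{pmatrix}W.$$
The first factor on the right is an isometry whose adjoint maps $(c',c'')$ to $t$. Hence $\|t\|^2\le M$ and
$$\Psi(u)=\chi\|\Pi_Wt\|^2+\log\det W^*W.$$

Let $W_S$ consist of the rows in $S$. The rows of $WW_S^{-1}$ in $S$ form the identity. For $j\notin S$ and $k\in S$, Lagrange interpolation gives
$$(WW_S^{-1})_{jk}=e^{\omega_j-\omega_k}\prod_{l\in S\setminus\{k\}}\frac{z_j-z_l}{z_k-z_l}=\frac{z_j^dz_k^{1-d}e^{\psi_j^\circ-\psi_k^\circ}}{z_j-z_k}=C_{jk}.\tag{4.5}$$
The range of $W$ is thus the graph of the only nonzero block of $C$. Applying Lemma 2.1 to this block gives
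$$\chi\|\Pi_Wt\|^2=\chi\sum_{k\notin S}|t_k|^2+t'^*K^{-1}t,\qquad\det W^*W=|\det W_S|^2\det K.$$
The Vandermonde formula gives $\log|\det W_S|^2=\sum_{k\in S}(\omega_k+\operatorname{Re}\psi_k^\circ-\log N)$. This proves (i).

For (ii), choose $S$ to maximize $|\det W_S|$. By Cramer's rule, the entries (4.5) have modulus at most one. Hence $\operatorname{Re}(\psi_j^\circ-\psi_k^\circ)\le\log2$ whenever $j\notin S$ and $k\in S$. ∎

The algorithm does not have to find a set of maximal volume. It treats the indicator of $S$ as part of the labeling, and (i) guarantees that every choice gives the correct value.

### 4.3. Proof of Theorem 4.1

Enumerate the $N^{O(1)}$ choices of $\varsigma$, $\gamma$, $n_0\in\{0,\dots,n-1\}$, and an integer $\kappa$ with $|\kappa|\le5N$. For each choice we define a sweep problem.

A site $\{\zeta,\bar\zeta\}$ is labeled by $(\mu_\zeta,\nu_\zeta)\in\{0,\dots,n-1\}^2$. Node $k$ is labeled by $s_k\in\{0,1\}$ and $v_k,\psi_k\in N^{-8}(\mathbb Z+\mathrm i\mathbb Z)$, subject to $|v_k|\le3N$, $|\psi_k|\le5N$, and
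$$\operatorname{Re}\psi_k\ge\kappa-1\ \text{ if }s_k=1,\qquad\operatorname{Re}\psi_k\le\kappa+3\ \text{ if }s_k=0.\tag{4.6}$$
The integer constraints are
$$\sum_\zeta\nu_\zeta=n_0,\qquad\sum_\zeta\mu_\zeta=n-1-n_0,\qquad\sum_ks_k=d.$$

A feasible labeling $y$ determines a grid polynomial $x_y$. Put $u_k=\varsigma z_k^{n_0}e^{v_k}$, define $v^\circ$ and $\psi^\circ$ by (4.2) and (4.4), and let
$$r=(v-v^\circ,\ \psi-\psi^\circ),\qquad\Phi(y)=\widetilde\Psi(u,S,\psi)+N^{12}\|r\|^2.$$

*This is a sweep problem.* The quantities $\omega_k,t_k,t_k'$ are local. By (4.6), $|\alpha_k|\le e^3$ and $|\beta_k|\le e$, so these are local too. Since $\alpha_k\beta_k=0$, condition A holds with
$$G_j=(\alpha_j,\,-z_j\bar\beta_j),\qquad H_k=(\beta_k,\ z_k\bar\alpha_k)^T.$$
Every principal submatrix of $K$ is the identity plus a skew-Hermitian matrix, so its inverse has norm at most one. This is condition B. Condition C follows from (4.2) and (4.4).

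*Comparison of $\Phi$ and $F$.* Let $y$ be feasible and put $\rho=\|r\|_\infty$. We claim that
$$|\widetilde\Psi(u,S,\psi)-F(x_y)|\le N^4\rho\qquad\text{if }\rho\le1/4.\tag{4.7}$$
The entries of $C$ are at most $e^4N/4\le14N$ in modulus. Replacing $\psi$ by $\psi^\circ$ multiplies each by a factor within $4\rho$ of one, so it changes $K$ by at most $112N^2\rho$ in norm. Both versions of $K$ have inverses of norm at most one. Using Lemma 4.3(i), we obtain
$$|\widetilde\Psi(u,S,\psi)-\Psi(u)|\le112N^2(N+M)\rho+d\rho.$$
Moreover, $|u_k-x_y(z_k)|\le2\rho|x_y(z_k)|$, so Lemma 2.2 gives $|\Psi(u)-F(x_y)|\le8M\rho$. These two bounds imply (4.7).

It follows that every feasible labeling satisfies
$$\Phi(y)\ge F(x_y)-N^{-4}.\tag{4.8}$$
For $\rho\le1/4$, use (4.7) and $N^{12}\rho^2-N^4\rho\ge-N^{-4}$. For $\rho>1/4$, the penalty exceeds $N^{12}/16$, whereas
$$\widetilde\Psi\ge-2M-6NM\ge-N^2,\qquad F(x_y)\le M+d\log(1+e^{4N})\le N^2.$$

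Conversely, take the grid polynomial $x$ from Lemma 4.2. Round $v^\circ$ to obtain $v$, and hence $u$. Choose $S$ and $\kappa$ by Lemma 4.3(ii), and round $\psi^\circ$ to obtain $\psi$. Since $|\psi_k^\circ|\le4N$, this is a feasible labeling for one of the enumerated problems, and $\rho\le N^{-8}$. By (4.7),
$$\Phi(y)\le F(x)+N^{-4}+2N^{-3}\le\min F+\varepsilon/4+N^{-2}.\tag{4.9}$$

Apply Proposition 3.2 to all the enumerated problems and take the best labeling. By (4.8) and (4.9), its polynomial satisfies $F(x_y)\le\min F+\varepsilon/2$. The coefficients of $x_y$ are at most $2^ne^N$, so in time $N^{O(1)}$ we can compute a rational vector within $1/N$ of it in the $1$-norm. By Lemma 2.2, this changes $F$ by less than $\varepsilon/2$. ∎

*Remark 4.1.* For the Toeplitz structure with $a=0$, the vector $b$ is a segment of a moving average process of order $n-1$, observed in white noise of known positive variance. Theorem 4.1 therefore approximates the global maximum of its exact finite-sample likelihood, with no restriction on the order or on the zeros.

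## 5. The banded structure

When the matrix is banded and the output is also truncated, the representation by $B_x$ is no longer available. The sweep still applies if a bound on the solution is given. This covers the first numerical example in [3, section 3.2].

**Theorem 5.1.** *For any banded structure and any $U\ge1$, a deterministic algorithm computes $x\in\mathbb Q^n$ with*
$$f(x)\le\min_{\|x'\|\le U}f(x')+\varepsilon.$$
*Its running time is $\exp(O(\log^3(MU)))$ times a polynomial in the input length. The output need not lie in the ball.*

*Proof.* Let $N$ be the least even integer with $N\ge200M^4U$. Let $V_a$ and $V_b$ have entries $N^{-1/2}z_k^l$, with $0\le l<p$ and $o\le l<o+m$, respectively. Put $J(u)=V_b^*\operatorname{diag}(u)V_a$, and let $\Psi(u)$ now denote (2.1) with $J(u)$ in place of $J_x$. Then $f(x)=\Psi((x(z_k))_k)$. Applying (2.3) and Lemma 2.2 along a subdivided segment gives
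$$|\Psi(u)-\Psi(u')|\le4M\varepsilon\|u-u'\|_\infty.\tag{5.1}$$

Round a minimizer over the ball to a grid polynomial as in Lemma 4.2, noting that $\gamma\le\log U$. By (4.3), this moves it by at most $12M^2U/N$ in norm. By (5.1), $f$ changes by at most $\varepsilon/4$. The rounded polynomial is bounded by $N/2$ on the unit circle.

Enumerate $\varsigma,\gamma,n_0$, and use the labels $\mu_\zeta,\nu_\zeta,v_k$ and the two multiplicity constraints of section 4.3. Add the restriction $\operatorname{Re}v_k\le\log N$, and set
$$u_k=\varsigma z_k^{n_0}e^{v_k},\qquad r=v-v^\circ,\qquad\Phi=\Psi(u)+N^{12}\|r\|^2.$$

To put $\Phi$ in the form (3.1), let
$$\mathbf V=\begin{pmatrix}V_b&0\\0&V_a\end{pmatrix},\qquad\mathbf D=\begin{pmatrix}0&\operatorname{diag}(u)\\-\operatorname{diag}(\bar u)&0\end{pmatrix},\qquad K=I+\mathbf D\mathbf V\mathbf V^*.$$
The matrix $K_0=I+\mathbf V^*\mathbf D\mathbf V$ is the matrix of Lemma 2.1 for $J(u)$. We have $\det K=\det K_0$ and $K_0^{-1}=\mathbf V^*K^{-1}\mathbf V$. Therefore
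$$\Psi(u)=\|a\|^2+\log\det K+t'^*K^{-1}t,\qquad t=\mathbf V(b,a),\quad t'=\mathbf V(b,-a).$$

Group the coordinates by nodes, so that $\mathbf D$ is block diagonal. For $j\ne k$,
$$(V_bV_b^*)_{jk}=\frac{z_k\big[(z_j/z_k)^{o+m}-(z_j/z_k)^o\big]}{N(z_j-z_k)},$$
and similarly for $V_a$. The numerator has rank at most two and vanishes for $j=k$, which gives condition A. For any set $L$ of nodes,
$$K_L^{-1}=I-\mathbf D_L\mathbf V_L(I+\mathbf V_L^*\mathbf D_L\mathbf V_L)^{-1}\mathbf V_L^*.$$
Since $\mathbf D_L$ is skew-Hermitian and $|u_k|\le N$, this has norm at most $1+N$. Thus condition B holds, and condition C holds as before.

If $\rho=\|r\|_\infty\le1/4$, then $|u_k-x_y(z_k)|\le2N\rho$, so (5.1) gives $|\Psi(u)-f(x_y)|\le N^4\rho$. For all $\rho$ we have $\Psi(u)\ge0$ and $f(x_y)\le N^2$. The analogues of (4.8) and (4.9) follow, and we conclude as in section 4.3. ∎

## 6. Lower bounds

We use the exponential time hypothesis (ETH) in the following form, which is equivalent to the usual one by the sparsification lemma [13]: there is $\delta_0>0$ such that 3-SAT with $\nu$ clauses cannot be decided in time $O(2^{\delta_0\nu})$.

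**Theorem 6.1.** *Consider the task of finding a rational $x$ with $f(x)\le\min f+1$.*

(i) *For the convolution structure with data written in binary, the task is NP-hard.*

(ii) *Under ETH, no deterministic algorithm solves it for the convolution structure in time polynomial in $M$ and the input length.*

(iii) *For the two-dimensional convolution structure, it is NP-hard even when $M$ is bounded by a fixed polynomial in $m+n+p$.*

By (iii), Theorem 4.1 has no two-dimensional analogue unless every problem in NP can be solved in quasi-polynomial time.

All three parts use one intermediate problem. A *moment instance* consists of:

- positive integers $k,D,q$, with $q$ a multiple of $2k$;
- distinct angles $\theta_i\in(0,\pi)$ that are multiples of $2\pi/q$ but not of $\pi/k$;
- rational polynomials $y_i(w)$ of degree less than $D$, with $|y_i(w)|\ge1$ for $|w|=1$;
- rational numbers $\tau_0,\dots,\tau_{k-1}$.

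Let $T$ be an integer upper bound on $q$, $D$, all $\|y_i\|_1$, and all $|\tau_j|$. For signs $s_i=\pm1$, define
$$\operatorname{def}(s)=\sum_{j=0}^{k-1}\Big\|\sum_is_iy_i\cos(j\theta_i)-\tau_j\Big\|^2.$$

**Lemma 6.2.** *From a moment instance one can construct an STML problem with the two-dimensional convolution structure, with $\varepsilon=1$ and $M=T^{O(1)}$, such that any $1$-optimal solution distinguishes*
$$\min_s\operatorname{def}(s)\le\tfrac14\qquad\text{from}\qquad\min_s\operatorname{def}(s)\ge1.$$
*The construction takes time polynomial in $q$, $D$, $\log T$, and the input length. If $D=1$, the problem has the one-dimensional convolution structure. All exponents are absolute constants.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 6.1.* For (i), let the positive integers $y_1,\dots,y_r$ be an instance of the NP-complete problem PARTITION [8]. Apply Lemma 6.2 with $k=D=1$, $\tau_0=0$, $q=2r+2$, and $\theta_i=2\pi i/q$. The defect is the integer $(\sum_is_iy_i)^2$.

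For (iii), consider the following problem: given $D-1$ quadruples of indices in $\{1,\dots,r\}$, with repetitions allowed, find signs that sum to zero on every quadruple. It is NP-complete by Schaefer's theorem [17], because the relation "exactly two of four" is not 0-valid, 1-valid, Horn, dual Horn, bijunctive, or affine.

Let $n_{il}$ count the occurrences of $i$ in quadruple $l$, and put
$$y_i(w)=4D+\sum_{l=1}^{D-1}n_{il}w^l,\qquad y_{r+i}(w)=4D\qquad(1\le i\le r).$$
These polynomials have modulus at least one on the unit circle. A signed sum of them can vanish exactly when the quadruple problem is solvable, since the constant term can be cancelled by $s_{r+i}=-s_i$. Apply Lemma 6.2 with $k=1$, $\tau_0=0$, $q=4r+2$, and $\theta_i=2\pi i/q$. The defect is an integer, and $T=O(r+D)$.

Part (ii) is proved in Appendix C. ∎

## 7. Conclusion

For the Toeplitz and convolution structures, the global STML optimum can be approximated in time quasi-polynomial in the dimensions, the normalized data, and the inverse accuracy. For convolution, ETH excludes a polynomial bound, and the two-dimensional problem is strongly NP-hard.

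Several questions remain. The best running time for convolution lies, under ETH, between superpolynomial and $M^{O(\log^2M)}$. Our lower bounds do not cover the structure in which all diagonals are uncertain, and we do not know whether the radius in Theorem 5.1 can be removed. Finally, the constants in our algorithm are very large. It would be useful to learn whether a sweep with short lists gives good starting points for local methods.

## Appendix A. Proof of Lemma 3.1

At most two nodes of $I$ lie on the rays $\arg z=\pm\theta$. Include their coordinate vectors in the subspace.

For any other node $z\in I$, let $\varrho(z)\in[4/N,1]$ be its distance to these rays. The closed disc of radius $\varrho(z)/2$ about $z$ is at distance at least $2/N$ from the other sector, and its points have modulus in $[1/2,3/2]$. The poles and branch cuts of the four functions lie on the rays through $\zeta$ and $\zeta'$, hence in the other sector. Since $|\zeta|\ge1/N$, all four functions are holomorphic and bounded by $N^2$ on this disc. By Cauchy's estimates, the first $\ell$ terms of the Taylor series have error at most $2^{1-\ell}N^2$ on the concentric disc of radius $\varrho(z)/4$.

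Group the nodes by angular distance to the rays into $O(\log N)$ dyadic ranges. A range at scale $\phi$ consists of at most four arcs of length $O(\phi)$, on which $\varrho$ is at least a constant times $\phi$. Its nodes are therefore covered by $O(1)$ of the smaller discs.

Assign each node to one covering disc, and take all vectors that agree on each part with a polynomial of degree less than $\ell$. This space has dimension $O(\ell\log N)$, and $\ell=O(\log N)$ gives the required accuracy. ∎

## Appendix B. Proof of Lemma 6.2

We choose $b$ close to the square of a polynomial $g_0$. Each double zero of $g_0^2$ splits into two, and an approximate divisor of $b$ near $g_0$ must select one zero from each pair. These selections will be the signs $s_i$. We may assume that $q>2k$ and that $T$ exceeds any required absolute constant.

*An energy inequality.* Let
$$g_0(z)=\frac{z^q-1}{z^{2k}-1}.$$
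Its zeros $\zeta$ are simple, and $|g_0'(\zeta)|\ge q/2$. The remaining $q$th roots of unity are the $2k$ solutions of $\omega^{2k}=1$.

Let $\mathcal U$ be the space of real polynomials $u(z,w)$ of degree at most $q-2k$ in $z$ and less than $D$ in $w$. Write $\tilde u=z^ku$. Among polynomials of degree less than $q$ in $z$, the bound $q-2k$ is equivalent to
$$\sum_{z^q=1}\tilde u(z,\cdot)z^j=0\qquad(|j|<k).\tag{B.1}$$

Let $u_0(z)$ be the real polynomial of degree less than $q$ with
$$\tilde u_0(\zeta)=0,\qquad\tilde u_0(\omega)=-\frac1k\sum_{|j|<k}\tau_{|j|}\omega^{-j},$$
and let $u_1$ be its truncation to degree $q-2k$. For $u\in\mathcal U$, put $m_j=\sum_\zeta\tilde u(\zeta,\cdot)\zeta^j$. By (B.1),
$$\sum_\omega(\tilde u-\tilde u_0)(\omega,\cdot)\,\omega^j=2\tau_{|j|}-m_j\qquad(|j|<k).$$
Parseval's identity on the $q$th roots and Bessel's inequality on the $2k$th roots give
$$\|u-u_1\|^2\ge\frac1q\sum_\zeta\|\tilde u(\zeta,\cdot)\|^2+\frac1{2kq}\sum_{|j|<k}\|m_j-2\tau_{|j|}\|^2-\|u_0-u_1\|^2.\tag{B.2}$$
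For any conjugate-symmetric prescription of the values $\tilde u(\zeta,\cdot)$, some $u\in\mathcal U$ attains equality. To obtain it, set the one remaining Fourier coefficient of $\tilde u-\tilde u_0$ on the points $\omega$ to zero.

For signs $s$, consider the prescription
$$\tilde u(e^{\pm\mathrm i\theta_i},\cdot)=s_iy_i,\qquad\tilde u(\zeta,\cdot)=0\ \text{ at the other zeros of }g_0.\tag{B.3}$$
With $E=\frac2q\sum_i\|y_i\|^2-\|u_0-u_1\|^2$, the right-hand side of (B.2) then lies between
$$E+\frac{2\operatorname{def}(s)}{kq}\qquad\text{and}\qquad E+\frac{4\operatorname{def}(s)}{kq}.\tag{B.4}$$

*The STML instance.* Let $h(z,w)$ be the real polynomial of degree less than $q-2k$ in $z$ such that $\zeta^{2k}h(\zeta,w)=y_i(w)^2$ at $\zeta=e^{\pm\mathrm i\theta_i}$, and $h(\zeta,w)=0$ at the other zeros of $g_0$. Lagrange interpolation gives $\|h\|\le T^{O(1)}$.

Let the kernel $g$ range over $\mathcal U$, and let $x$ have degree at most $q-2k$ in $z$ and at most $2D-2$ in $w$. In unnormalized variables, set
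$$a=g_0+\eta u_1,\qquad b=g_0^2-\eta^2h,\qquad\sigma_e=\eta/\lambda,\qquad\sigma_w=\eta^3.$$
Here $\lambda=T^{c_2}$ and $\eta=T^{-c_3}$, where the integer $c_2$ is sufficiently large and $c_3$ is then chosen sufficiently larger. In the two cases below, the exponents in $T^{O(1)}$ do not depend on $c_2$ or $c_3$. By Lemma 2.1,
$$f(x)=\min_g\left\{\frac{\lambda^2}{\eta^2}\|g-a\|^2+\frac{\|gx-b\|^2}{\eta^6}\right\}+\log\det\Big(I+\frac{\sigma_e^2}{\sigma_w^2}J_xJ_x^T\Big).\tag{B.5}$$

*Case I: $\operatorname{def}(s)\le1/4$ for some $s$.* Take $u$ satisfying (B.3) with equality in (B.2). Then $v=(u^2-h)/g_0$ is a polynomial. Its norm is at most $T^{O(1)}$, because $1/g_0=(1-z^{2k})\sum_{l\ge0}z^{ql}$ as a power series. The polynomials
$$g=g_0+\eta u,\qquad x=g_0-\eta u+\eta^2v$$
have admissible degrees and satisfy $gx-b=\eta^3uv$. Therefore
$$\min f\le\lambda^2\Big(E+\frac1{kq}\Big)+T^{O(1)}\log(1/\eta).\tag{B.6}$$

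*Case II: $\operatorname{def}(s)\ge1$ for all $s$.* We claim that
$$\min f>\lambda^2\Big(E+\frac3{2kq}\Big).\tag{B.7}$$
Suppose otherwise. All terms in (B.5) are nonnegative, so there are $x$ and $g=g_0+\eta u$ with
$$\|u-u_1\|^2\le E+\frac3{2kq},\qquad\|gx-b\|\le\eta^3\lambda T^{O(1)}.\tag{B.8}$$
In particular, $\|u\|\le T^{O(1)}$.

Fix $w$ with $|w|=1$ and a zero $\zeta$ of $g_0$. By Rouché's theorem, $g(\cdot,w)$ has a zero $\xi$ with $|\xi-\zeta|\le\eta T^{O(1)}\le1/q$. The product $gx$ vanishes at $(\xi,w)$, however large $x$ may be. Hence $|b(\xi,w)|\le\eta^3\lambda T^{O(1)}$. Since $g_0(\xi)=-\eta u(\xi,w)$, we have
$$b(\xi,w)=\eta^2\big(u(\xi,w)^2-h(\xi,w)\big).$$
Moving $\xi$ back to $\zeta$ gives
$$|u(\zeta,w)^2-h(\zeta,w)|\le\rho:=\eta\lambda T^{O(1)}<1.$$

At $\zeta=e^{\mathrm i\theta_i}$, the two numbers $|\tilde u(\zeta,w)\pm y_i(w)|$ have product at most $\rho$ and sum at least $2$. Exactly one of them is therefore at most $\rho$. By continuity, it is the same one for all $w$ on the unit circle. Hence $\|\tilde u(\zeta,\cdot)-s_iy_i\|\le\rho$ for some sign $s_i$, and the same sign works at $\bar\zeta$ because $u$ is real. At the other zeros of $g_0$, we have $\|\tilde u(\zeta,\cdot)\|\le\sqrt\rho$.

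Thus (B.3) holds up to $\sqrt\rho$. By (B.2) and (B.4),
$$\|u-u_1\|^2\ge E+\frac2{kq}-\sqrt\rho\,T^{O(1)}.$$
For large $c_3$ this contradicts (B.8), proving (B.7).

For large $c_2$ and $T$, the bounds (B.6) and (B.7) differ by at least $10$. The normalized data have magnitude $T^{O(1)}$. The data-dependent part of $f$ is a squared distance to a subspace, so rounding $a$ and $b$ to $O(\log T)$ bits changes $f$ by at most one, uniformly in $x$. Evaluating $f$ at a $1$-optimal point therefore distinguishes the two cases. ∎

## Appendix C. Proof of Theorem 6.1(ii)

Fix $k\ge3$. We convert a 3-CNF formula with $\nu$ clauses into a moment instance with $D=1$ and $T\le C_k2^{c\nu/k}$, where $c$ is an absolute constant. The time needed obeys a bound of the same form. By Lemma 6.2, an algorithm polynomial in $M$ would then contradict ETH once $k$ is large enough.

In this appendix, the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$, and $\nu\to\infty$.

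*Step 1: distributing the formula.* Divide the clauses evenly among $k$ processors. Each holds at most $B=3\lceil\nu/k\rceil$ occurrences of variables and assigns a bit to each. To check consistency, every occurrence sends its bit to the next occurrence of the same variable.

We route these transfers through intermediate processors, as in [18]. The transfers form a bipartite multigraph between senders and receivers, of maximum degree at most $B$. By König's theorem, its edges can be properly colored with $B$ colors. Route a transfer of color $i$ through processor $1+(i\bmod k)$. Each processor then sends at most $\ell=2\lceil B/k\rceil$ bits to each other processor.

A processor *accepts* its incoming and outgoing messages if it relays bits correctly and some assignment to its occurrences satisfies its clauses and agrees with all its transfers. This can be tested by trying $2^B$ assignments. The formula is satisfiable exactly when some choice of messages is accepted by all processors.

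*Step 2: encoding the messages.* Let $Q=2^{\lceil\ell/k^{k-1}\rceil}$, and let $t_1,\dots,t_k$ be indeterminates. Encode the message from $l$ to $j$ as a polynomial $m_{lj}$ in the variables other than $t_l$, of degree less than $k$ in each, with coefficients in $\{0,\dots,Q-1\}$. Define
$$Y_l=\sum_{j\ne l}m_{lj}\prod_{r\ne j,l}(t_l-t_r),\qquad Z_j=\sum_{l\ne j}Y_l\prod_{r\ne j,l}(t_j-t_r).\tag{C.1}$$
Substituting $t_l=t_j$ in $Z_j$ gives $m_{lj}\prod_{r\ne j,l}(t_j-t_r)^2$. Thus $Z_j$ determines all the messages sent to $j$.

The polynomial $Z_j$ has integer coefficients of modulus at most $C_kQ$. It belongs to the space $\mathcal V_j$ of polynomials of degree at most $2k-2$ in $t_j$ and at most $k+1$ in every other variable. The dimension of this space is
$$\Delta=(2k-1)(k+2)^{k-1}\le15k^k.$$
Consequently,
$$Q^\Delta=O(2^{15k\ell})=O(2^{90\nu/k}).\tag{C.2}$$

An *item* of processor $j$ consists of a choice of outgoing messages and an integer polynomial $Z\in\mathcal V_j$ with coefficients bounded by $C_kQ$. We require that $Z$ decode, by the substitutions above, to valid incoming messages, and that $j$ accept. There are $O(Q^{2\Delta})$ items. The formula is satisfiable exactly when one can choose one item per processor so that each chosen $Z$ equals the $Z_j$ computed from the chosen outgoing messages by (C.1).

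*Step 3: replacing indeterminates by numbers.* We choose $t_1,\dots,t_k\in(-1,1)$ in the real field $\mathbb Q(2^{1/\Delta})$ so that no nonzero rational polynomial in any $\mathcal V_j$ vanishes at $t$.

To see that this is possible, evaluate the $\Delta$ monomials of $\mathcal V_j$ at the images of $t$ under the $\Delta$ embeddings of the field. The determinant of the resulting matrix is a nonzero polynomial in these images. The images are related to the $k\Delta$ rational coordinates of $t$ by an invertible linear map. Some arbitrarily small rational coordinates therefore make all $k$ determinants nonzero. This choice depends only on $k$, and the $t_j$ are distinct.

Let $Z\in\mathcal V_j$ be nonzero, with integer coefficients of size $O(Q)$. A fixed multiple of $Z(t)$ is a nonzero algebraic integer, and all its conjugates are $O(Q)$. Its norm has modulus at least one, so $|Z(t)|=\Omega(Q^{-\Delta})$.

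Each item $i$ now supplies two real numbers of size $O(Q)$: the value $Y^{(i)}$ of its outgoing polynomial and the value $Z^{(i)}$ of its polynomial $Z$. Put $\pi_j=\prod_{r\ne j}(t_j-t_r)$. For a choice of one item $i_j$ per processor, consider
$$\frac{Z^{(i_j)}}{\pi_j}-\sum_{l\ne j}\frac{Y^{(i_l)}}{t_j-t_l},\qquad j=1,\dots,k.\tag{C.3}$$
If the formula is satisfiable, some choice makes all these numbers zero. Otherwise, every choice makes one of them $\Omega(Q^{-\Delta})$ in modulus.

*Step 4: the moment instance.* Let $\Gamma=Q^{3\Delta}$, $q=2k\Gamma^3$, and $L_j(\xi)=\prod_{r\ne j}(\xi-t_r)$. For an item $i$ of processor $l$, choose an admissible angle $\theta_i$ with
$$\xi_i:=\cos\theta_i=t_l+Y^{(i)}/\Gamma+O(\Gamma^{-2}).$$
There are $\Omega(\Gamma)$ choices for each item and only $o(\Gamma)$ items, so the angles can be made distinct. Define $y_i$ by
$$y_iL_l(\xi_i)=\Gamma+Z^{(i)}/\pi_l.$$
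Then $y_i=\Gamma/\pi_l+O(Q)$. For $j\ne l$ we have $L_j(t_l)=0$ and $L_j'(t_l)=\pi_l/(t_l-t_j)$, so
$$y_iL_j(\xi_i)=-\frac{Y^{(i)}}{t_j-t_l}+O(Q^2/\Gamma).$$

For a set $I$ of items, define
$$e_j(I)=\sum_{i\in I}y_iL_j(\xi_i)-\Gamma.$$
If $I$ contains $n_j\ne1$ items of processor $j$, then $e_j(I)=(n_j-1)\Gamma+O(Q^{2\Delta+1})$, which has modulus $\Omega(\Gamma)$. If $I$ contains exactly one item per processor, then $e_j(I)$ equals (C.3) up to $O(Q^2/\Gamma)$. Hence $\min_I\|e(I)\|$ is $o(Q^{-\Delta})$ for satisfiable formulas and $\Omega(Q^{-\Delta})$ for unsatisfiable ones.

The $L_j$ form a basis of the polynomials of degree less than $k$. Change to the Chebyshev basis, whose values at $\xi_i$ are $\cos(j\theta_i)$ for $0\le j<k$. Write the indicator of $I$ as $(1+s_i)/2$, and move the constant terms into the targets $\tau_j$. Multiply the amplitudes and targets by a sufficiently large constant times $Q^\Delta$, and round them to rationals with error at most $1/\Gamma$.

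For large $\nu$, the result is a moment instance whose minimum defect is at most $1/4$ if the formula is satisfiable and at least $1$ otherwise. It has $T=O(Q^{9\Delta})$. By (C.2), both $T$ and the construction time are at most $C_k'2^{c\nu/k}$ for an absolute constant $c$, as required. ∎

## References

[1] C. Améndola and G. Riffo, *Likelihood geometry of moving average and autoregressive processes*, arXiv:2607.04046, 2026.

[2] A. Aubry, P. Babu, A. De Maio, and R. Jyothi, *New methods for MLE of Toeplitz structured covariance matrices with applications to RADAR problems*, preprint, 2021.

[3] A. Beck and Y. C. Eldar, *Structured total maximum likelihood: An alternative to structured total least squares*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2623–2649.

[4] B. Beckermann, D. Kressner, and H. Wilber, *Compression properties for large Toeplitz-like matrices*, arXiv:2502.09823, 2025.

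[5] J. P. Burg, D. G. Luenberger, and D. L. Wenger, *Estimation of structured covariance matrices*, Proc. IEEE, 70 (1982), pp. 963–974.

[6] V. R. Cadambe and S. A. Jafar, *Interference alignment and the degrees of freedom of wireless X networks*, IEEE Trans. Inform. Theory, 55 (2009), pp. 3893–3908.

[7] S. Chandrasekaran, M. Gu, X. Sun, J. Xia, and J. Zhu, *A superfast algorithm for Toeplitz systems of linear equations*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1247–1266.

[8] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[9] I. Gohberg, T. Kailath, and V. Olshevsky, *Fast Gaussian elimination with partial pivoting for matrices with displacement structure*, Math. Comp., 64 (1995), pp. 1557–1576.

[10] L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys., 73 (1987), pp. 325–348.

[11] R. Guo, J. Zhu, X. Jiang, and F. Qu, *Fast and efficient implementation of the maximum likelihood estimation for the linear regression with Gaussian model uncertainty*, arXiv:2507.11249, 2025.

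[12] O. H. Ibarra and C. E. Kim, *Fast approximation algorithms for the knapsack and sum of subset problems*, J. ACM, 22 (1975), pp. 463–468.

[13] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

[14] N. K. Karmarkar and Y. N. Lakshman, *On approximate GCDs of univariate polynomials*, J. Symbolic Comput., 26 (1998), pp. 653–666.

[15] D. E. Knuth, *Semi-optimal bases for linear dependencies*, Linear Multilinear Algebra, 17 (1985), pp. 1–4.

[16] A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, *Real interference alignment: Exploiting the potential of single antenna systems*, IEEE Trans. Inform. Theory, 60 (2014), pp. 4799–4810.

[17] T. J. Schaefer, *The complexity of satisfiability problems*, in Proc. 10th ACM Symposium on Theory of Computing, 1978, pp. 216–226.

[18] L. G. Valiant and G. J. Brebner, *Universal schemes for parallel communication*, in Proc. 13th ACM Symposium on Theory of Computing, 1981, pp. 263–277.

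[19] A. Wiesel, Y. C. Eldar, and A. Yeredor, *Linear regression with Gaussian model uncertainty: Algorithms and bounds*, IEEE Trans. Signal Process., 56 (2008), pp. 2194–2205.

[20] P. Zwiernik, C. Uhler, and D. Richards, *Maximum likelihood estimation for linear Gaussian covariance models*, J. R. Stat. Soc. Ser. B, 79 (2017), pp. 1269–1292.
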